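# How Many Surprising Facts Does Theory-Generating Abduction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirata constructs weakly reducing programs of arity $n$, with dotted pairs ($\mathcal{WR}_{\{d\}}$) or also with concatenations ($\mathcal{WR}_{\{d,c\}}$), from a prepared set of $2^{O(n)}$ good examples. He leaves open how to obtain good examples from arbitrary ones. We determine how many examples are needed when each one arrives as a worst-case counterexample to a program that the learner proposes from the class. We assume that all arguments are lists over at least two constants, and we count proposals, not computation time.

With good counterexamples, the number is $\Theta(3^n)$ for $\mathcal{WR}_{\{d\}}$ and $\Theta(5^n)$ for $\mathcal{WR}_{\{d,c\}}$. It drops to $\Theta(n)$ and $\Theta(2^n)$ if a shortest good example is observed first. With arbitrary counterexamples, no bound $2^{O(n)}$ holds: the numbers are $(\Theta(n/\log n))^n$ and $(\Theta(n^{3/2}/\log n))^n$. The last lower bound uses lists of doubly exponential length, but binary lists of quadratic length already force $\lfloor n/2\rfloor!$ proposals in either class.

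## 1 Introduction

In Peirce's account of inquiry [Pei65], a surprising fact prompts a hypothesis, whose consequences are then derived and tested. A failed test is a new surprising fact, so the process repeats:

1. The learner proposes a theory.
2. If the theory is wrong, it meets a fact that it misclassifies.
3. The learner records this fact and returns to step 1.

This is learning from proper equivalence queries in the sense of Angluin [Ang88]. We ask how many times the cycle must be run.

Hirata [Hir95] studied theory-generating abduction for two classes of two-clause list programs, $\mathcal{WR}_{\{d\}}$ and $\mathcal{WR}_{\{d,c\}}$. His surprising facts are *good examples*, that is, atoms with a refutation of a prescribed short length. His algorithms receive all small good examples at once. For $\mathcal{WR}_{\{d\}}$ and arity $n$, there are at most $40^n$ of them. For $\mathcal{WR}_{\{d,c\}}$, his algorithm also examines all $2^n$ choices of the arguments that use concatenation. He closes by asking how to select good examples from all examples.

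We find what remains of these exponential bounds when the examples must be collected through the above cycle. For predicates with $n$ list arguments, the optimal worst-case numbers of proposals are as follows.

| counterexamples | $\mathcal{WR}_{\{d\}}$ | $\mathcal{WR}_{\{d,c\}}$ |
|---|---|---|
| good, after a shortest good example | $\Theta(n)$ | $\Theta(2^n)$ |
| good | $\Theta(3^n)$ | $\Theta(5^n)$ |
| arbitrary | $(\Theta(n/\log n))^n$ | $(\Theta(n^{3/2}/\log n))^n$ |

In this model, the first row shows that a search through $2^n$ choices is unavoidable up to a constant factor. The last row shows that an exponential bound depends on the examples being good. The exponent $3/2$ arises because a variable of the unit clause can be a suffix of one list and a prefix of another.

The closest earlier results are due to Cohen [Coh95a, Coh95b]. He showed that certain function-free two-clause recursive programs are learnable from equivalence queries given an oracle for the base case, and are as hard to PAC-learn as DNF without it. That hardness concerns running time and is conditional. Our bounds concern the number of proper queries and are unconditional. Query learning has also been studied for unions of tree patterns [AIS97] and elementary formal systems [SHA03]. We know of no earlier query lower bound for weakly reducing programs.

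Our lower bounds use Angluin's method of approximate fingerprints [Ang90]. Our main upper bound removes a fixed fraction of the candidates with each query. Hellerstein *et al.* [HKSS12] used both methods to obtain tight bounds for DNF. What is new here is the hard families and the structural analysis that matches them.

Two features of the model matter. With unrestricted hypotheses, the halving algorithm [Lit88] needs only $O(n\log n)$ queries for these classes. The same holds in expectation for proper queries if counterexamples are random [AD17] or, more generally, symmetric [BLMMN26].

Section 2 describes the programs by partitions, and Section 3 defines the cost of abduction. Section 4 treats good counterexamples. Sections 5 and 6 treat arbitrary counterexamples for $\mathcal{WR}_{\{d\}}$ and $\mathcal{WR}_{\{d,c\}}$, respectively.

## 2 Preliminary

Let $\Sigma$ be a finite alphabet containing $0$ and $1$. We identify ground lists with words over $\Sigma$, so that $nil=\varepsilon$, $d(a,v)=av$ and $c(a,v)=va$. Elements and lists are different sorts. **All $n$ arguments of the predicate $p$ are lists.** An *example* is thus a tuple $x=(x_1,\dots,x_n)$ of words. We write $[n]=\{1,\dots,n\}$.

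**Definition 1** ([Hir95]) A program of $\mathcal{WR}_{\{d,c\}}$ consists of the clauses
$$p(t_1,\dots,t_n)\leftarrow p(X_1,\dots,X_n)\qquad\text{and}\qquad p(s_1,\dots,s_n),$$
where the $X_i$ are distinct variables and each argument has one of five *types*:

| type | $\circ$ | $d_0$ | $d_1$ | $c_0$ | $c_1$ |
|---|---|---|---|---|---|
| $t_i$ | $X_i$ | $d(W_i,X_i)$ | $d(W_i,X_i)$ | $c(W_i,X_i)$ | $c(W_i,X_i)$ |
| $s_i$ | $Z_i$ | $Z_i$ | $d(Y_i,Z_i)$ | $Z_i$ | $c(Y_i,Z_i)$ |

Here $W_i$ and $Y_i$ are element variables, and $Z_i$ is a list variable or $nil$. Different arguments may share these variables. An argument whose type is not $\circ$ is *moving*, with *direction* $d$ or $c$. At least one argument must be moving. The subclass $\mathcal{WR}_{\{d\}}$ uses only the types $\circ,d_0,d_1$.

We identify programs that differ by a renaming of variables. The *shape* of a program is its vector of types. Put $Z_0=nil$. A program is specified by its shape and three partitions, which record which of the $W_i$, the $Y_i$ and the $Z_i$ coincide:

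- a partition $\mathcal W$ of the moving arguments;
- a partition $\mathcal Y$ of the arguments of type $d_1$ or $c_1$;
- a partition $\mathcal Z$ of $\{0\}\cup[n]$.

Every such triple defines a program. Each of the two classes therefore contains $2^{O(n\log n)}$ programs.

A tuple *respects* a partition if it is constant on each class. It respects several partitions if and only if it respects their *join*, the finest partition coarser than all of them.

For $k\ge0$, the *cut of $x$ at depth $k$* with respect to a shape is the factorization
$$x_i=\begin{cases}C_i^k&\text{for type }\circ,\\ A_i^kB_i^kC_i^k&\text{for type }d_y,\\ C_i^kB_i^k\,\mathrm{rev}(A_i^k)&\text{for type }c_y,\end{cases}\qquad |A_i^k|=k,\quad |B_i^k|=y,$$
where $\mathrm{rev}$ denotes reversal. We put $C_0^k=\varepsilon$. The cut exists if the words are long enough, and it is then unique. We call the tuple $B^k$, indexed by the arguments with $y=1$, the *column* at depth $k$.

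Let $L_k(P)$ be the set of examples derivable from $P$ with exactly $k$ uses of the recursive clause. The least model of $P$ is $M_P=\bigcup_kL_k(P)$.

**Lemma 1** An example $x$ belongs to $L_k(P)$ if and only if its cut at depth $k$ exists and $A^k,B^k,C^k$ respect $\mathcal W,\mathcal Y,\mathcal Z$, respectively.

**Proof** Unfolding $k$ times gives a single atom. Its $i$-th argument is
$$Z_i,\qquad W_i^{(1)}\cdots W_i^{(k)}Y_iZ_i,\qquad\text{or}\qquad Z_iY_iW_i^{(k)}\cdots W_i^{(1)},$$
with $Y_i$ omitted for the types $d_0$ and $c_0$. The superscripts mark the renamed copies of the recursive clause. The stated conditions say exactly that $x$ is an instance of this atom. □

**Example 1** List reversal has shape $(d_0,c_0)$, with $\mathcal W=\{\{1,2\}\}$ and $\mathcal Z=\{\{0,1,2\}\}$.

## 3 Good Examples and Surprising Facts

Put $h=1$ when the class is $\mathcal{WR}_{\{d\}}$, and $h=2$ when it is $\mathcal{WR}_{\{d,c\}}$. Following [Hir95], the *good examples* for $P$ are those having a refutation of length $h+1$. They form the set $G_P=L_h(P)$.

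The *weight* of the type $\circ$ is $0$, and that of $d_y$ and $c_y$ is $h+y$. A good example is *shortest* if each word has length equal to the weight of its type.

**Definition 2** Fix a class $\mathcal{WR}_\Gamma$, an arity $n$, and an unknown target $P$ in the class. The learner receives one example and then proposes programs $Q$ of the class. After each proposal it receives a labelled counterexample, and the run ends when none exists. There are three modes.

- *all*: the first example is in $M_P$, and counterexamples are in $M_P\triangle M_Q$.
- *good*: the first example is in $G_P$, and counterexamples are in $G_P\triangle G_Q$.
- *short*: as in *good*, but the first example is a shortest one.

Let $q_\Gamma^{\rm mode}(n)$ be the least number of proposals that some deterministic learner never exceeds, for any target and any choice of examples.

A counterexample is *negative* if it lies in the set of the proposal, and *positive* otherwise. The next lemma shows that a run ends with a correct program in every mode.

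**Lemma 2** For $P$ and $Q$ in the same class, $G_P=G_Q$ implies $M_P=M_Q$.

**Proof** In a good example, $|x_i|$ is the weight of argument $i$ plus the length of the value of $Z_i$. Hence $G_P$ determines the weights and $\mathcal Z$.

Call two letter positions *tied* if they agree in all shortest good examples. Since $|\Sigma|\ge2$, this means that they hold the same variable in the atom of Lemma 1. For $\mathcal{WR}_{\{d\}}$, the weights give the shape and the ties give $\mathcal W$ and $\mathcal Y$, so $P=Q$.

Let $h=2$. Between two arguments, a shared $W$ produces two ties and a shared $Y$ produces one. Thus $P$ and $Q$ have the same three partitions. They differ only in the directions of a set $S$ of arguments. Suppose that $i\in S$ shares a variable with $j\ne i$. We may assume that $i$ has direction $d$ in $P$. Let $w$ be its weight.

1. *The arguments share an element variable.* Suppose that they share the variable $Z_i$. In $Q$, give $W_i^{(1)}$ the value $1$ and every other variable the value $0$ (as a letter or a one-letter word). Then $x_i=0^w1$. Read in $P$, this example has $Z_i=1$. So $x_j$ contains a $1$, which forces $W_j=W_i$.

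2. *We have $j\in S$, and the arguments have the same weight and the same element variables.* Changing a direction reverses the word in the shortest examples. So the nonempty set of positions of $x_i$ tied to $x_j$ is invariant under reversal. In $P$ this set is $\{1,2\}$, $\{3\}$ or $\{1,2,3\}$, so it contains all $w\ge2$ positions. Reversing $x_i$ alone would then change the ties. Hence $j\in S$, and by symmetry all positions of $x_j$ are tied to $x_i$.

3. *We have $Z_i=Z_j$.* Unless both are $nil$, we may assume by symmetry that $Z_i\neq nil$. In $P$, put $Z_i=1$ and give all other variables the value $0$. Read in $Q$, this example has $W_i^{(1)}=1$. So $x_j$ contains a $1$, which forces $Z_j=Z_i$.

4. *If $Z_i\ne nil$, the arguments have the same direction.* Otherwise, in $P$, put $Z_i=01$ and give all other variables the value $0$. Then $x_i=0^{w+1}1$ and $x_j=010^w$. But $Q$ requires the last letter of $x_i$ to equal the first letter of $x_j$.

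Thus $S$ splits into groups. The members of a group have the same $y$, $W$, $Y$ (if present) and $Z$, and share no variable with other arguments. At depth $k$, a group with $Z\ne nil$ says that its words are equal and have length at least $k+y$. A group with $Z=nil$ says that its words have length $k+y$, and are equal or mutually reversed according as their directions agree or differ. Neither condition changes when all directions in the group are changed. Hence $L_k(P)=L_k(Q)$ for all $k$. □

We use the following form of the fingerprint argument [Ang90].

**Lemma 3** Suppose that $N$ targets have a common admissible first example. Suppose that for every proposal $Q$, some example $x_Q$ is a counterexample to $Q$ for all but at most $g\ge1$ of these targets. Then at least $N/g$ proposals are needed in the worst case. A randomized learner needs at least $N/(2g)$ in expectation.

**Proof** Give the common first example, and answer $Q$ by $x_Q$ whenever this is a counterexample. Its label then depends only on $Q$. Let $Q_1,Q_2,\dots$ be the proposals of a deterministic learner that always receives these answers. The run for a target follows this sequence until the first $Q_t$ for which the target is an exception. So at most $gt$ of the runs end within $t$ proposals. This gives the first bound, and an average of at least $N/(2g)$ over the targets. Averaging over the learner's random choices gives the second bound. □

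All our exponential lower bounds come from Lemma 3. They therefore hold for randomized learners up to a factor $2$.

## 4 Abduction from Good Counterexamples

**Theorem 1** For $n\ge4$,
$$n+1\le q^{\rm short}_{\{d\}}(n)\le 11n+1,\qquad 2^{n-1}\le q^{\rm short}_{\{d,c\}}(n)\le 2^n+11n,$$
$$3^{n-3}\le q^{\rm good}_{\{d\}}(n)\le 3^n+11n,\qquad 5^{n-3}\le q^{\rm good}_{\{d,c\}}(n)\le 5^n+11n.$$

**Proof** *Upper bounds.* The learner stores the set $S$ of positive examples and tries the shapes one by one. There are at most $3^n$ or $5^n$ shapes. A shortest good example reveals the weights, which leaves $1$ or at most $2^n$ shapes.

A shape is discarded if some member of $S$ has no cut at depth $h$. Otherwise the learner proposes the program $Q$ of this shape with the coarsest partitions respected by all these cuts. This is least general generalization [Plo70] within one shape. If the shape is that of $P$, then $G_Q\subseteq G_P$. So a negative counterexample, or a positive one without a cut, lets the learner discard the shape.

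To count the other counterexamples, regard each part $A_i^h$, $B_i^h$, $C_i^h$, for each type in which it is used, as a partial function of the example. Together with $C_0^h$, there are at most $(4+2+5)n+1$ such functions. Partition them according to their restrictions to $S$. Every remaining counterexample strictly refines this partition, so there are at most $11n$ of them in the whole run.

*The linear lower bound.* Take the targets with all types $d_0$ and distinct $W_i$, in which each $Z_i$ is either $nil$ or a variable of its own. Begin with $(0,\dots,0)$. Let $e_t$ have $00$ in argument $t$ and $0$ elsewhere. It is good if and only if $Z_t\ne nil$. For $t\le n$, answer the $t$-th proposal by $e_t$, with the label that contradicts the proposal. Some target agrees with all $n$ answers.

*The exponential lower bounds.* Let $R$ be a set of weights. Reserve one argument $a_w$ for each $w\in R$, and call the other arguments free. In every target, the reserved arguments have type $d_1$. Each free argument $i$ has any type whose weight $w$ lies in $R$, and has $Z_i=Z_{a_w}$. No other variables are shared, and $nil$ does not occur.

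Let $x^*$ have $0^{h+2}$ in each free argument and $0^{2h+3-w}$ in $a_w$. It is good for every target. For a proposal $Q$, we choose $x_Q$ as follows.

1. If $nil$ occurs in $Q$, take $x^*$. All its words are longer than $h+1$, so $x^*\notin G_Q$.

2. If a reserved argument has weight at most $h$ in $Q$, take a shortest good example for $Q$. It is good for no target.

3. Otherwise, take the good example $x$ for $Q$ in which all element variables are $1$ and all list variables are the word $0$. Each reserved word has length $h+2$. So its $C$-part in a target is a single letter, the same for all targets.

   Suppose that $x$ is good for a target. Then each free argument $i$ has weight $w=|x_i|-1$ in that target. If $w>0$, then $x_i$ is $1^w0$ or $01^w$, and the two directions give different $C$-parts. So the type of $i$ is determined, and $x$ is good for at most one target.

We apply Lemma 3 with $g=1$. In the mode *good*, take $R=\{0,h,h+1\}$ and begin with $x^*$. There are $3^{n-3}$ or $5^{n-3}$ targets. In the mode *short* for $\mathcal{WR}_{\{d,c\}}$, take $R=\{3\}$ and begin with $(000,\dots,000)$. There are $2^{n-1}$ targets. □

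The examples constructed for the bound $2^{n-1}$ have lists of at most four elements. They therefore satisfy the size restriction of [Hir95].

## 5 Abduction for $\mathcal{WR}_{\{d\}}$ from Arbitrary Counterexamples

An arbitrary example does not reveal the depth at which it was derived. We use this to build a single example that different targets derive at different depths.

Let $r\ge2$, $b\ge1$ and $m=rb\le n$. Divide $[m]$ into $r$ *blocks* of size $b$. A subset of $[m]$ is *balanced* if it meets all blocks in equally many elements. A *transversal* is a balanced set of size $r$. Let $\mathcal F$ be the set of partitions of $[m]$ into transversals, so that $|\mathcal F|=(b!)^{r-1}$.

Write $\chi_S\in\{0,1\}^m$ for the indicator of $S\subseteq[m]$. It respects a partition if and only if $S$ is a union of classes.

**Definition 3** A program is *regular* if:

1. its first $m$ arguments have type $d_1$ or $c_1$;
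2. all classes of $\mathcal Y$ are balanced;
3. every argument $i>m$ has type $\circ$ and $Z_i=nil$.

**Lemma 4** Let $Q\in\mathcal{WR}_{\{d,c\}}$.

1. If $Q$ is regular and $\chi_S$ respects $\mathcal Y_Q$, then $S$ is balanced. If moreover $S$ is a transversal, it is a class of $\mathcal Y_Q$.
2. If $Q$ is not regular, then $M_Q$ contains an example, with words of length at most $2$, that lies in the model of no regular program.

**Proof** The first claim holds because $S$ is a union of balanced classes, each of size at least $r$.

For the second, suppose that condition 3 fails. Then some argument $i>m$ is nonempty in a suitable example of depth $0$ or $1$. Next suppose that condition 1 fails. Then the unit clause has an instance with an empty word among the first $m$ arguments. Finally, suppose that only condition 2 fails, and let $S$ be an unbalanced class. Take the instance of the unit clause whose first $m$ words are the letters of $\chi_S$. □

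From now on we omit the arguments $i>m$, which are always empty for regular programs.

For $\mathcal Y\in\mathcal F$, let $P_{\mathcal Y}\in\mathcal{WR}_{\{d\}}$ be the regular program with types $d_1$, partition $\mathcal Y$, and pairwise distinct variables $W_i$ and $Z_i$. It derives an example if and only if some column respects $\mathcal Y$.

**Theorem 2** Identifying the targets $P_{\mathcal Y}$ in the mode *all* requires $(b!)^{r-1}$ proposals, even if proposals may be taken from $\mathcal{WR}_{\{d,c\}}$. Binary lists of length at most $2b^r$ suffice to force this.

**Proof** The example $(0,\dots,0)$ is common to all targets. Irregular proposals are answered by Lemma 4.

Let $Q$ be regular, and let $T_1,\dots,T_\ell$ be the transversals that are not classes of $\mathcal Y_Q$. Let $x$ be the example whose letters, read from left to right, form the tuples
$$\chi_{T_1},\dots,\chi_{T_\ell},\chi_{T_\ell},\dots,\chi_{T_1}.$$
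Its words are palindromes, so these tuples are its columns whatever the directions of $Q$. By Lemma 4, none of them respects $\mathcal Y_Q$. Hence $x\notin M_Q$.

Every $\mathcal Y\in\mathcal F$ other than $\mathcal Y_Q$ has some $T_j$ as a class, so $P_{\mathcal Y}$ derives $x$. Since $\ell\le b^r$, Lemma 3 with $g=1$ completes the proof. □

For $r=2$, this gives $\lfloor n/2\rfloor!$ proposals with lists of length at most $n^2/2$.

**Example 2** Let the blocks be $\{1,2\}$ and $\{3,4\}$. A regular proposal with $\mathcal Y=\{\{1,3\},\{2,4\}\}$ is answered by $p(1001,0110,0110,1001)$. The target with $\mathcal Y=\{\{1,4\},\{2,3\}\}$ derives this atom.

Proposing many programs at once does not remove the obstacle.

**Proposition 1** Let $\kappa\ge0$ be an integer. Suppose that a proposal may be the union of the models of up to $2^\kappa$ programs of $\mathcal{WR}_{\{d,c\}}$. Then identifying the targets $P_{\mathcal Y}$ in the mode *all* requires at least
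$$\frac{(b!)^{r-1}}{2^\kappa(b^r+1)^{2\kappa}}$$
proposals.

**Proof** If a member $Q_j$ of the union is irregular, use Lemma 4. Otherwise, form a palindromic example $x$ as above from all $\chi_S$ that respect no $\mathcal Y_{Q_j}$. It lies outside the union.

Suppose that $P_{\mathcal Y}$ does not derive $x$. Then each of the $2^b$ indicators respecting $\mathcal Y$ respects some $\mathcal Y_{Q_j}$. For some $j$, at least $2^{b-\kappa}$ of them respect $\mathcal Y_{Q_j}$. So the join of $\mathcal Y$ and $\mathcal Y_{Q_j}$ has at least $b-\kappa$ classes.

These classes are unions of the $b$ classes of $\mathcal Y$, so at least $b-2\kappa$ of them are single transversals. By Lemma 4, those are classes of $\mathcal Y_{Q_j}$. Thus $\mathcal Y$ is determined by $j$ and its at most $2\kappa$ remaining classes. Apply Lemma 3 with $g=2^\kappa(b^r+1)^{2\kappa}$. □

We turn to the upper bound, which we develop for both classes together. A program has three partitions, while Theorem 2 forces a search through only one. The following definition isolates the part that has to be searched.

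**Definition 4** For each program, fix a set of *links* as follows. If some class of $\mathcal Z$ contains both a moving argument and a non-moving index (possibly $0$), choose one such pair as the only link. Otherwise, from each class containing both directions, choose one pair of arguments of opposite directions.

The *skeleton* of the program consists of its shape, its partition $\mathcal Y$, and its links. For a skeleton and an example $x$, let $\Delta(x)$ be the finite set of depths $k$ at which the cut exists, $B^k$ respects $\mathcal Y$, and $C_i^k=C_j^k$ for every link $\{i,j\}$.

**Lemma 5** Let $P$ have the given skeleton. If $x\in L_k(P)$, then $k\in\Delta(x)$. Moreover, for $k<k'$ in $\Delta(x)$:

1. if $A^{k'}$ respects $\mathcal W_P$, then so does $A^k$;
2. if $C^k$ respects $\mathcal Z_P$, then so does $C^{k'}$.

**Proof** The first assertion follows from Lemma 1. Claim 1 holds because $A_i^k$ is the prefix of $A_i^{k'}$ of length $k$.

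For claim 2, suppose first that a link joins a moving and a non-moving index. The two $C$-parts have equal length at no more than one depth. So $|\Delta(x)|\le1$, and there is nothing to prove.

Otherwise, each class of $\mathcal Z_P$ is entirely non-moving or entirely moving. On a non-moving class, $C^k$ does not depend on $k$. For arguments of the same direction, passing from $k$ to $k'$ deletes equally many letters from the same end, which preserves equality. If a class contains both directions, its link connects the two parts, because $k'\in\Delta(x)$. □

Let $U$ be a nonempty set of programs with a common skeleton. Let $\mathcal W_U$ and $\mathcal Z_U$ be the joins of their partitions $\mathcal W$ and $\mathcal Z$. Let $Q_U$ be the program with the common shape and the partitions $\mathcal W_U,\mathcal Y,\mathcal Z_U$. Let $\nu(U)$ be the total number of classes of $\mathcal W_U$ and $\mathcal Z_U$, so that $2\le\nu(U)\le2n+1$.

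The learner is shown in Figure 1. Its choice of $U$ is an analogue, for partitions, of passing to a spread subfamily in sunflower arguments [ALWZ21].

```
Algorithm JOIN_PROPOSE
V := all programs of the class with arity n;
repeat
    V' := a largest subset of V with a common skeleton;
    U  := a nonempty subset of V' maximizing |U| · 3^ν(U);
    propose Q_U;
    if there is no counterexample then output Q_U and halt;
    delete from V the programs that misclassify the counterexample;
end repeat
```

Figure 1: Algorithm *JOIN_PROPOSE*

**Lemma 6** If the class has at most $s$ skeletons, then *JOIN_PROPOSE* makes $O(9^ns\,n\log n)$ proposals in the mode *all*.

**Proof** Comparing $U$ with $V'$ gives $|U|\ge3^{1-2n}|V|/s$. The choice of $U$ also has the following consequence.

> $(*)$ A tuple that does not respect $\mathcal W_U$ respects $\mathcal W_P$ for at most $|U|/3$ programs $P\in U$. The same holds for $\mathcal Z$.

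Indeed, let $U'$ be the set of these programs, and suppose that it is nonempty. Its joins refine those of $U$. One of them does so strictly, since the tuple respects it. So $\nu(U')>\nu(U)$, and maximality gives $|U'|\le|U|/3$.

We claim that every counterexample $x$ deletes at least $|U|/3$ programs. By Lemma 1, $M_{Q_U}\subseteq M_P$ for all $P\in U$. So a negative counterexample deletes all of $U$.

Suppose that $x$ is positive, so $x\notin M_{Q_U}$. Let $k_1$ be the least $k\in\Delta(x)$ for which $A^k$ does not respect $\mathcal W_U$. Let $k_2$ be the greatest $k\in\Delta(x)$ for which $C^k$ does not respect $\mathcal Z_U$. Either may fail to exist.

Let $P\in U$ derive $x$ at depth $k$. Then $k\in\Delta(x)$. Since $x\notin L_k(Q_U)$, one of two cases holds.

1. $A^k$ does not respect $\mathcal W_U$. Then $k_1\le k$, and $A^{k_1}$ respects $\mathcal W_P$ by Lemma 5.
2. $C^k$ does not respect $\mathcal Z_U$. Then $k\le k_2$, and $C^{k_2}$ respects $\mathcal Z_P$ by Lemma 5.

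The tuples $A^{k_1}$ and $C^{k_2}$ do not depend on $P$. By $(*)$, at most $2|U|/3$ members of $U$ derive $x$. This proves the claim.

Each counterexample therefore multiplies $|V|$ by at most $1-1/(9^ns)$. Initially $|V|=2^{O(n\log n)}$, and the target is never deleted. □

**Theorem 3** $q^{\rm all}_{\{d\}}(n)=(\Theta(n/\log n))^n$. The lower bound holds even if each proposal may be a union of $2^{\lfloor n/\ln^2n\rfloor}$ models.

**Proof** For large $n$, put $r=2\lceil\ln n\rceil$ and $b=\lfloor n/r\rfloor$. Then $(r-1)b\ge n-r-n/r$ and $\ln b=\ln n-\ln\ln n-O(1)$. Hence
$$\ln\,(b!)^{r-1}\ \ge\ (r-1)b(\ln b-1)\ \ge\ n\ln n-n\ln\ln n-O(n).\tag{1}$$
Theorem 2 gives the lower bound. For $\kappa=\lfloor n/\ln^2n\rfloor$, the denominator in Proposition 1 is $2^{O(n)}$, which gives the statement on unions.

For the upper bound, let $\mathrm{Bell}(n)$ be the number of partitions of $[n]$. Substituting $t=\ln n$ in $\sum_j\mathrm{Bell}(j)t^j/j!=e^{e^t-1}$ yields
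$$\mathrm{Bell}(n)\le(en/\ln n)^n.\tag{2}$$
A program of $\mathcal{WR}_{\{d\}}$ has at most one link. So there are at most $3^n\mathrm{Bell}(n)(n^2+1)$ skeletons, and Lemma 6 applies. □

This answers the selection question of [Hir95] negatively in our model.

**Corollary 1** In the mode *all*, a learner for $\mathcal{WR}_{\{d\}}$ needs $(\Omega(n/\log n))^n$ proposals in the worst case to determine the good examples whose words are binary and have length at most $2$. This holds although there are at most $7^n$ such examples.

**Proof** For a transversal $T$, the example with $x_i=0\,\chi_T(i)$ is good for $P_{\mathcal Y}$ if and only if $T\in\mathcal Y$. So these examples determine the target within the family, and one more proposal ends the run. Apply Theorem 2 and (1). □

## 6 Abduction for $\mathcal{WR}_{\{d,c\}}$ from Arbitrary Counterexamples

With concatenations, the links may form a perfect matching between the arguments of the two directions. We show that the learner can be forced to search through this matching and $\mathcal Y$ jointly.

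Let $r$ be even. Let $D$ be the union of the first $r/2$ blocks, and let $E=[m]\setminus D$. Note that $D$ is not balanced. A *matching* is a bijection $\sigma:D\to E$. The *standard shape* has type $d_1$ on $D$ and type $c_1$ on $E$.

**Definition 5** An example *realizes* a pair $(u,\sigma)$ if, at some depth $k$, its cut for the standard shape satisfies $B^k=u$ and $C_a^k=C_{\sigma(a)}^k$ for all $a\in D$.

Here $C_a^k$ is a suffix and $C_{\sigma(a)}^k$ is a prefix. Such overlaps can be prescribed almost freely.

**Lemma 7** Let $\Pi$ be any set of pairs $(u,\sigma)$ with $u\in\{0,1\}^m$ and $\sigma$ a matching. There is a binary example that realizes exactly the pairs in $\Pi$ and the pairs $(\chi_D,\sigma)$ for all matchings $\sigma$.

**Proof** We use induction on $|\Pi|$, and maintain the following conditions:

- all words have the same length $L\geq1$;
- the words $x_a$ with $a\in D$ are distinct and end with $1$;
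- the words $x_e$ with $e\in E$ begin with $0$;
- $x_a\ne x_e$ for all $a\in D$ and $e\in E$.

For $\Pi=\emptyset$, take distinct words $x_a$ of length $m$ ending with $1$, and put $x_e=0^m$. A suffix of $x_a$ equals a prefix of $x_e$ only when both are empty. At that depth the column is $\chi_D$, and every matching is realized.

To add a pair $(u,\sigma)$, put
$$z_a=x_{\sigma(a)}\,0^L1^L\,x_a,\qquad x'_a=u_a\,z_a,\qquad x'_{\sigma(a)}=z_a\,u_{\sigma(a)}\qquad(a\in D).$$
The conditions are preserved. For the last one, note that letter $2L+1$ is $0$ in every $x'_a$ and $1$ in every $x'_e$.

Consider the cut of $x'$ whose $C$-parts have length $\ell$, where $0\le\ell\le4L$. For $a,a'\in D$, the part $C_a$ is a suffix of $z_a$, and $C_{\sigma(a')}$ is a prefix of $z_{a'}$. We compare the two.

1. If $\ell<L$, the column and all $C$-parts are those of the corresponding cut of $x$. These cuts realize exactly the old pairs.
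2. If $\ell=L$, the parts are $x_a$ and $x_{\sigma(a')}$, which differ.
3. If $L<\ell\le2L$, the suffix begins with $1$ and the prefix begins with $0$.
4. If $2L<\ell<4L$, put $\delta=4L-\ell$ and $i=\min(2L,3L-\delta)$. Then $L<i\le2L<i+\delta\le3L$. Letter $i$ of the prefix is $0$. Letter $i$ of the suffix is letter $i+\delta$ of $z_a$, which is $1$.
5. If $\ell=4L$, the column is $u$. The parts are $z_a$ and $z_{a'}$, which are equal if and only if $a=a'$.

Hence the only pair added is $(u,\sigma)$. □

For $\mathcal Y\in\mathcal F$ and a matching $\sigma$, let $P_{\mathcal Y,\sigma}$ be the regular program with the standard shape, partition $\mathcal Y$, distinct $W_i$, and a separate variable $Z_a=Z_{\sigma(a)}$ for each $a\in D$. It derives $x$ if and only if $x$ realizes $(u,\sigma)$ for some $u$ respecting $\mathcal Y$.

**Lemma 8** For even $r$ and $m=rb\le n$, we have $q^{\rm all}_{\{d,c\}}(n)\ge(b!)^{r-1}(m/2)!$.

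**Proof** We apply Lemma 3 with $g=1$ to the targets $P_{\mathcal Y,\sigma}$, all of which derive $(0,\dots,0)$. By Lemma 4, it suffices to answer a regular proposal $Q$. Call a matching $\sigma$ *compatible* with $Q$ if $a$ and $\sigma(a)$ lie in the same class of $\mathcal Z_Q$ for every $a\in D$.

*Case 1: no matching is compatible.* Take an instance $x$ of the unit clause of $Q$ in which distinct list variables have distinct positive lengths. Then $|x_i|=|x_j|$ only if $i$ and $j$ lie in the same class of $\mathcal Z_Q$. The target $P_{\mathcal Y,\sigma}$ requires $|x_a|=|x_{\sigma(a)}|$ for all $a\in D$. So no target derives $x$.

In the other cases, fix a compatible matching $\sigma_0$.

*Case 2: some argument $i$ of $Q$ has a nonstandard direction.* If some argument $j$ has its standard direction, choose one and put $S=\{i,j\}$. Otherwise put $S=\{i\}$. Define
$$x_a=\chi_S(a)\,0\quad(a\in D),\qquad x_e=0\,\chi_S(e)\quad(e\in E).$$
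Every target derives $x$ at depth $1$.

For $Q$, only the depths $0$ and $1$ are possible. At depth $1$ the column is $\chi_{\{i\}}$, which does not respect $\mathcal Y_Q$. If $j$ exists, the column at depth $0$ is $\chi_{\{j\}}$, which does not respect it either. If $j$ does not exist, the $C$-parts at depth $0$ form $\chi_{\{i\}}$, and so separate $i$ from its partner under $\sigma_0$. Hence $x\notin M_Q$.

*Case 3: $Q$ has the standard shape.* Apply Lemma 7 to
$$\Pi=\{(\chi_\emptyset,\sigma):\sigma\ne\sigma_0\}\ \cup\ \{(\chi_T,\sigma_0):T\text{ is a transversal and }T\notin\mathcal Y_Q\},$$
and let $x$ be the resulting example.

If $Q$ derived $x$, then $x$ would realize $(u,\sigma_0)$ for some $u$ respecting $\mathcal Y_Q$. The only candidates for $u$ are $\chi_D$ and the listed $\chi_T$, and Lemma 4 excludes them. So $x\notin M_Q$.

On the other hand, every target with $\sigma\ne\sigma_0$ derives $x$. So does every target with $\sigma=\sigma_0$ and $\mathcal Y\ne\mathcal Y_Q$. At most one target is an exception. □

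**Theorem 4** $q^{\rm all}_{\{d,c\}}(n)=(\Theta(n^{3/2}/\log n))^n$.

**Proof** Choose $r$ and $b$ as in Theorem 3. Then $m=n-O(\log n)$, so $\ln\,(m/2)!\ge\frac n2\ln n-O(n)$. Lemma 8 and (1) give the lower bound.

For the upper bound, we count the link sets of a given shape. There are at most $n^2$ links between a moving and a non-moving index. Any other link set pairs some arguments of direction $d$ with equally many of direction $c$. It is specified by the set of paired arguments and a bijection between two sets of size at most $\lfloor n/2\rfloor$. The number of skeletons is therefore at most
$$5^n\,\mathrm{Bell}(n)\,\bigl(n^2+2^n\lfloor n/2\rfloor!\bigr).$$
By (2), this is $(O(n^{3/2}/\log n))^n$, and Lemma 6 applies. □

## 7 Conclusion

We have determined how many worst-case counterexamples are needed to identify a weakly reducing program with $n$ list arguments by proposals from its own class. For good counterexamples, the bounds are tight up to a constant factor. For arbitrary counterexamples, they are superexponential and tight up to a factor $2^{O(n)}$. In that mode, concatenation multiplies the cost by $(\Theta(\sqrt n))^n$.

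Two questions remain. First, the lists built in Lemma 7 have length up to $2^{2^{O(n\log n)}}$. Theorem 2 gives $n^{(1-\epsilon)n}$ for every fixed $\epsilon>0$ with lists of polynomial length, but we do not know whether concatenation raises the exponent under that restriction. Second, we have not treated predicates with element arguments, where a variable $W_i$ may also occur in the body of the recursive clause.
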